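\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathrm{GF}}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{On a question of Babadi and Tarokh: a short proof for products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take two independent random matrices whose rows come from linear codes of length $n$ and dual distance at least 5. Xia, Wang and Xiong showed that, for fixed aspect ratios, the expected spectral distribution of the Gram matrix of their normalized product is within $O(\log\log n/\log n)$ of the law that governs truly random matrices. We give a short proof of this theorem, based on one resolvent identity at a real argument. The proof bounds the expected Kolmogorov distance by $O(1/\log n)$.
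\end{abstract}

\section{Introduction}\label{sec-intro}

The classical limit laws of random matrix theory concern matrices with independent entries, but much less randomness is enough to produce them. Babadi and Tarokh showed this for matrices whose rows are random words of a binary linear code of large dual distance \cite{ba1}, and then for products of two such matrices \cite{ba2}. Simulations with Gold codes \cite{ba0,ba1,ba2} led them to ask whether a dual distance as small as 5 would do.

The answer is yes. It was given by Xia and Xiong \cite{xx} for one matrix and by Xia, Wang and Xiong \cite{xwx} for products. The argument of \cite{xwx} computes about $\log n/\log\log n$ moments, by counting the solutions of systems of equations over a finite field and evaluating the main term with the combinatorics of \cite{bmj}. The purpose of this paper is to prove the theorem of \cite{xwx} without any such counting.

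We begin with the notation. Let $\F(q)$ be the field with $q$ elements, $l$ its characteristic, and $\psi(z)=\exp(2\pi\ii\tr_{q/l}(z)/l)$ its standard additive character. For $\vec c\in\F(q)^n$ let $\epsilon(\vec c)$ be the row vector $(\psi(c_1),\ldots,\psi(c_n))$. A linear code $\C\subset\F(q)^n$ has \emph{dual distance at least 5} if its dual $\C^\bot$ contains no nonzero word of weight at most 4. An $N\times n$ random matrix is \emph{based on} $\C$ if its rows are the images under $\epsilon$ of $N$ independent, uniformly distributed words of $\C$. For a Hermitian matrix $\vec H$, we write $\mu_{\vec H}$ for the uniform probability measure on its eigenvalues, counted with multiplicity, and $M_{\vec H}(x):=\mu_{\vec H}((-\infty,x])$ for its \emph{empirical spectral distribution}.

The Marchenko-Pastur law with parameter $y>0$ is
\[
\mu_{\MP}(y):=\left(1-\frac1y\right)_+\delta_0+\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi yx}\,\mathbf 1_{(x_-,x_+)}(x)\,\ud x,\qquad x_\pm=(1\pm\sqrt y)^2 .
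\]
Given $y_a,y_b>0$, let $\nu:=\mu_{\MP}(y_a)\boxtimes\mu_{\MP}(y_b)$ be the free multiplicative convolution, and put
\[
M(x;y_a,y_b):=1-y_a+y_a\,\nu([0,x])\quad (x\ge0),\qquad M(x;y_a,y_b):=0\quad(x<0).
\]

We shall prove the following.

\begin{thm}\label{thm1}
Suppose that $\C^a,\C^b\subset\F(q)^n$ are linear codes of dual distance at least 5, where $n\ge2$. Let $\vec A$ and $\vec B$ be independent random matrices based on $\C^a$ and $\C^b$, with $N_a$ and $N_b$ rows. Put $y_a=n/N_a$, $y_b=n/N_b$ and
\[
\G:=\frac{1}{N_aN_b}(\vec A\vec B^*)(\vec A\vec B^*)^*,\qquad
\Delta:=\sup_{x\in\R}\left|M_{\G}(x)-M(x;y_a,y_b)\right| .
\]
Then, with a constant $C(y_a,y_b)$ that depends on nothing but $y_a$ and $y_b$,
\begin{equation}\label{main}
\E\,\Delta\le\frac{C(y_a,y_b)}{\log n}.
\end{equation}
\end{thm}

Theorem \ref{thm1} contains \cite[Theorem 1]{xwx}, which has the bound $O(\log\log n/\log n)$ and excludes $y_a=1$ and $y_b=1$. The quantity estimated in the proof of that theorem is $\sup_x|\E M_{\G}(x)-M(x;y_a,y_b)|$, and this is at most $\E\,\Delta$. Some probabilistic reading of the statement is necessary, since all the rows of $\vec A$ may coincide. Our probability space is that of \cite[Section II]{xwx}. A remark at the end deduces from (\ref{main}) the almost sure version and the version with distinct rows.

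The closest earlier arguments use the resolvent. Removing one row at a time goes back to \cite{mp,sb}. Bai and Zhou \cite{bz} and Pajor and Pastur \cite{pp} saw that this method needs only the concentration of quadratic forms in a row, and Yaskov \cite{yas} gave a short proof of the Marchenko-Pastur law, without a rate, along these lines. Chan, Tarokh and Xiong \cite{ctx} brought the method to codes, and Lemma \ref{lem-code} below is in substance theirs. For a single matrix they reach the rate $n^{-1/4+\varepsilon}$, far better than a logarithm. Their proof works at complex arguments, and uses martingale estimates, a stability lemma for the self-consistent equation and the Helffer-Sj\"ostrand formula.

We need none of these three tools, because we evaluate the resolvent only at negative real points. This is familiar from the $\eta$-transform of \cite{tv} and from ridge regression (see for example \cite{ms}). The gain is that the error appears in the exact identity (\ref{key}) multiplied by a real number which is at least 1, so that stability is automatic. The price is a Tauberian step, Lemma \ref{lem-taub}. That lemma is of a classical type (see Ganelius \cite{gan}), and we prove it with Esseen's smoothing argument \cite[Ch.~XVI.3]{fel}. It allows an atom at the origin, so zero eigenvalues need no separate treatment. Our contribution is this way of combining the ingredients. Beyond textbook analysis, the proof of Theorem \ref{thm1} quotes only the description of $\nu$ by its $S$-transform.

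In Section \ref{sec-transform} we apply the identity (\ref{key}) once to each code and obtain Theorem \ref{thm2}, an estimate for a real transform of the spectrum. In Section \ref{sec-thm1} we deduce Theorem \ref{thm1} from it.

\section{Estimate of the transform}\label{sec-transform}

For a probability measure $\mu$ on $[0,\infty)$, an $n\times n$ positive semidefinite matrix $\vec H$ and $t>0$, define
\[
h_\mu(t):=\int\frac{tx}{1+tx}\,\mu(\ud x),\qquad
h_{\vec H}(t):=h_{\mu_{\vec H}}(t)=1-\frac1n\tr(\vec I+t\vec H)^{-1}.
\]
In place of $\G$ we work with the $n\times n$ matrices
\begin{equation}\label{TW}
\vec T:=\frac1{N_b}\vec B^*\vec B,\qquad \vec W:=\frac1{N_a}\vec T^{1/2}\vec A^*\vec A\vec T^{1/2}.
\end{equation}
Since $\G=\vec A\vec T\vec A^*/N_a$, the matrices $\G$ and $\vec W$ have the same nonzero eigenvalues, with multiplicity. Let
\[
P(u):=(1-u)(1-y_au)(1-y_bu),\qquad \kappa:=\min\{1,1/y_a,1/y_b\}.
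\]
On $[0,\kappa]$ the polynomial $P$ decreases from 1 to 0, so $u\mapsto u/P(u)$ is an increasing bijection from $(0,\kappa)$ onto $(0,\infty)$. We denote its inverse by $h$.

\begin{thm}\label{thm2}
Under the assumptions of Theorem \ref{thm1},
\[
\E\,\sup_{t>0}\left|h_{\vec W}(t)-h(t)\right|\le 8\sqrt{1+y_b}\;n^{-1/10}.
\]
\end{thm}

The proof rests on two lemmas about a single code. In both, $\vec\Phi$ is an $N\times n$ random matrix based on a linear code $\C$ of dual distance at least 5, the columns of $\vec\Phi^*$ are $\vec a_1,\ldots,\vec a_N$, and $y=n/N$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm, and recall that $|\tr(\vec X\vec Y)|\le\|\vec X\|_F\|\vec Y\|_F$ and $\|\vec X\vec Y\|_F\le\|\vec X\|_F\|\vec Y\|$.

\subsection{Study of quadratic forms}

The dual distance is used only in the following lemma.

\begin{lemma}\label{lem-code}
For every $i$ and every fixed complex $n\times n$ matrix $\vec H$,
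\[
\E\left|\vec a_i^*\vec H\vec a_i-\tr\vec H\right|^2\le2\|\vec H\|_F^2 .
\]
Moreover $\E\,\|\vec\Phi^*\vec\Phi/N\|_F^2\le n(1+y)$.
\end{lemma}

\noindent{\bf Proof.} Let $\vec a_i^*=\epsilon(\vec c)$. If $\vec v\notin\C^\bot$, then $\vec v\cdot\vec c$ is uniform on $\F(q)$, so $\E\,\psi(\vec v\cdot\vec c)=0$. This applies to every nonzero $\vec v$ of weight at most 4. Hence the variables $Z_{jk}:=\psi(c_j-c_k)$, $j\ne k$, which have modulus 1, have mean zero and satisfy $\E\,Z_{jk}\overline{Z_{j'k'}}=0$ unless $\{j,k\}=\{j',k'\}$. Now
\[
\vec a_i^*\vec H\vec a_i-\tr\vec H=\sum_{j<k}H_{jk}Z_{jk}+\sum_{j>k}H_{jk}Z_{jk},
\]
and within each sum the $Z_{jk}$ are orthonormal. The first claim follows from $|z+w|^2\le2|z|^2+2|w|^2$.

The diagonal entries of $\vec\Phi^*\vec\Phi/N$ equal 1, and each other entry is an average of $N$ independent variables of mean zero and modulus 1. So $\E\,\|\vec\Phi^*\vec\Phi/N\|_F^2=n+n(n-1)/N$. \quad$\square$

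\subsection{Study of one factor}

\begin{lemma}\label{lem-step}
Let $\vec T$ be any fixed $n\times n$ positive semidefinite matrix, and let $\vec W=\frac1N\vec T^{1/2}\vec\Phi^*\vec\Phi\vec T^{1/2}$. Let $t>0$, $0<u<1/y$ and $s:=t(1-yu)$. Then
\[
\E\left|h_{\vec W}(t)-u\right|\le\left|h_{\vec T}(s)-u\right|+\frac{3t\|\vec T\|_F}{n}.
\]
\end{lemma}

\noindent{\bf Proof.} Put $\vec x_i:=\vec T^{1/2}\vec a_i$, so that $\vec W=\frac1N\sum_i\vec x_i\vec x_i^*$, and
\[
\vec Q:=(\vec I+t\vec W)^{-1},\qquad
\vec Q_i:=\Big(\vec I+\frac tN\sum_{j\ne i}\vec x_j\vec x_j^*\Big)^{-1},\qquad
\vec R:=(\vec I+s\vec T)^{-1}.
\]
These Hermitian matrices lie between $\vec 0$ and $\vec I$, and $\vec Q_i$ is independent of $\vec a_i$. Applying both sides of $\vec Q_i-\vec Q=\frac tN\vec Q_i\vec x_i\vec x_i^*\vec Q$ to $\vec x_i$ gives
\[
\vec Q\vec x_i=\beta_i\vec Q_i\vec x_i,\qquad\text{where }\ \beta_i:=1-\frac tN\vec x_i^*\vec Q\vec x_i .
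\]
Multiplying by $\frac tN\vec x_i^*$ shows that $\beta_i(1+\frac tN\vec x_i^*\vec Q_i\vec x_i)=1$, so $0<\beta_i\le1$. Also
\begin{equation}\label{avg}
\frac1N\sum_{i=1}^N\beta_i=1-\frac1N\tr(t\vec W\vec Q)=1-y\,h_{\vec W}(t).
\end{equation}
Define
\[
\tau:=\frac1n\tr(\vec T\vec R\vec Q),\qquad \theta_i:=\frac1n\vec x_i^*\vec R\vec Q_i\vec x_i-\tau .
\]
Here $\tau\ge0$, because $\vec T\vec R$ and $\vec Q$ are positive semidefinite. Taking the trace of $\vec R-\vec Q=\vec Q(t\vec W-s\vec T)\vec R$ and dividing by $n$, we get
\[
h_{\vec W}(t)-h_{\vec T}(s)=\frac t{nN}\sum_{i=1}^N\vec x_i^*\vec R\vec Q\vec x_i-s\tau
=\frac tN\sum_{i=1}^N\beta_i(\tau+\theta_i)-t(1-yu)\tau .
\]
By (\ref{avg}) this is the same as
\begin{equation}\label{key}
(1+ty\tau)\left(h_{\vec W}(t)-u\right)=h_{\vec T}(s)-u+\frac tN\sum_{i=1}^N\beta_i\theta_i .
\end{equation}
Since $1+ty\tau\ge1$ and $0<\beta_i\le1$, it is enough to show that $\E|n\theta_i|\le3\|\vec T\|_F$.

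With $\vec H_i:=\vec T^{1/2}\vec R\vec Q_i\vec T^{1/2}$ we have
\[
n\theta_i=\left(\vec a_i^*\vec H_i\vec a_i-\tr\vec H_i\right)+\tr\left(\vec T\vec R(\vec Q_i-\vec Q)\right).
\]
The matrix $\vec H_i$ is independent of $\vec a_i$, and $\|\vec H_i\|_F^2=\tr\left((\vec T\vec R\vec Q_i)(\vec T\vec Q_i\vec R)\right)\le\|\vec T\|_F^2$. By Lemma \ref{lem-code}, the first term has expected modulus at most $\sqrt2\,\|\vec T\|_F$. The matrix $\vec Q_i-\vec Q$ has rank at most 1 and operator norm at most 1, hence Frobenius norm at most 1. So the second term has modulus at most $\|\vec T\|_F$. \quad$\square$

\subsection{Proof of Theorem \ref{thm2}}

Let $\vec T$ and $\vec W$ be as in (\ref{TW}). Fix $u\in(0,\kappa)$ and put
\[
t:=\frac u{P(u)},\qquad s:=t(1-y_au),\qquad s':=s(1-y_bu)=\frac u{1-u}.
\]
Then $h_{\vec I}(s')=s'/(1+s')=u$. We apply Lemma \ref{lem-step} first to $\vec A$, conditionally on $\vec B$, and then to $\vec B$, with $\vec I$ as the fixed matrix:
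\begin{align*}
\E|h_{\vec W}(t)-u|&\le\E|h_{\vec T}(s)-u|+\frac{3t}{n}\,\E\|\vec T\|_F,\\
\E|h_{\vec T}(s)-u|&\le|h_{\vec I}(s')-u|+\frac{3s}{\sqrt n}=\frac{3s}{\sqrt n}.
\end{align*}
We have $s\le t$, and $\E\|\vec T\|_F\le\sqrt{n(1+y_b)}$ by Lemma \ref{lem-code}. Therefore
\begin{equation}\label{point}
\E|h_{\vec W}(t)-u|\le6t\sqrt{(1+y_b)/n}.
\end{equation}

Uniformity in $t$ comes from monotonicity, as in the Glivenko-Cantelli theorem. Let $r:=\lfloor n^{1/10}\rfloor$, and for $0<j<r$ put $u_j:=j\kappa/r$ and $t_j:=u_j/P(u_j)$. Since $P(u_j)\ge(1-u_j/\kappa)^3\ge r^{-3}$, we have $t_j\le r^3$. The rank of $\vec W$ is at most $\min\{n,N_a,N_b\}=\kappa n$, so $h_{\vec W}$, like $h$, is nondecreasing with values in $[0,\kappa]$. The points $t_j$ cut $(0,\infty)$ into $r$ intervals, on each of which $h$ increases by $\kappa/r\le1/r$. Hence
\[
\sup_{t>0}|h_{\vec W}(t)-h(t)|\le\frac1r+\sum_{0<j<r}|h_{\vec W}(t_j)-u_j| .
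\]
By (\ref{point}), the right side has expectation at most $1/r+6r^4\sqrt{(1+y_b)/n}$. As $\frac12n^{1/10}\le r\le n^{1/10}$, Theorem \ref{thm2} follows. \quad$\square$

\section{Theorem \ref{thm1}}\label{sec-thm1}

It remains to recognize $h$ as the transform of $\nu$, and to pass from transforms to distribution functions. Neither step involves random matrices.

We recall the standard description of $\nu$ (see \cite{voi}, \cite[Lecture 18]{ns} and \cite[Ch.~2]{tv}). If $\mu\neq\delta_0$ is a probability measure with compact support in $[0,\infty)$, then $\Psi_\mu(z):=\int\frac{zx}{1-zx}\,\mu(\ud x)$ is invertible near 0, and the $S$-transform of $\mu$ is $S_\mu(w):=\frac{1+w}{w}\Psi_\mu^{-1}(w)$. The operation $\boxtimes$ preserves this class of measures and multiplies $S$-transforms, and the $S$-transform of $\mu_{\MP}(y)$ is $1/(1+yw)$. Thus $\nu$ is supported in some interval $[0,\rho]$, and for $w$ near 0
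\begin{equation}\label{S}
S_\nu(w)=\frac1{(1+y_aw)(1+y_bw)}.
\end{equation}

\subsection{Some lemmas}

\begin{lemma}\label{lem-limit}
We have $h_\nu=h$ on $(0,\infty)$. Moreover there is a constant $m=m(y_a,y_b)$ such that
\begin{equation}\label{loglip}
\nu\left((x,x']\right)\le m\log(x'/x)\qquad\text{for all }0<x<x'.
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Substituting $w=\Psi_\nu(-t)=-h_\nu(t)$ in (\ref{S}) gives
\begin{equation}\label{cubic}
h_\nu(t)=t\,P(h_\nu(t))
\end{equation}
for small $t>0$. The integral defining $h_\nu$ is analytic on $\CC\setminus(-\infty,0]$, so (\ref{cubic}) holds on this whole domain. On $(0,\infty)$ the function $h_\nu$ is positive and continuous, tends to 0 as $t\to0$, and by (\ref{cubic}) never equals the root $\kappa$ of $P$. So it takes values in $(0,\kappa)$, and (\ref{cubic}) says that $h_\nu=h$.

For $\operatorname{Im}z>0$ let $g(z):=h_\nu(-1/z)=\int\frac{x\,\nu(\ud x)}{x-z}$, the Stieltjes transform of the measure $x\,\nu(\ud x)$. By (\ref{cubic}), $P(g)+zg=0$. This cubic equation for $g$ has leading coefficient $-y_ay_b$, and its other coefficients are bounded for $|z|\le\rho+1$. So its roots are bounded there, say $|g(z)|\le\pi m$, with $m$ depending only on $y_a,y_b$. By the Stieltjes inversion formula, $x\,\nu(\ud x)$ has a density bounded by $m$. Thus $\nu(\ud x)\le m\,\ud x/x$ on $(0,\infty)$, which is (\ref{loglip}). \quad$\square$

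\begin{lemma}\label{lem-taub}
Let $\mu,\nu$ be any probability measures on $[0,\infty)$ such that $\nu$ satisfies (\ref{loglip}). Then for every $L>0$,
\[
\sup_{x\ge0}\left|\mu([0,x])-\nu([0,x])\right|\le3e^{\pi L}\sup_{t>0}\left|h_\mu(t)-h_\nu(t)\right|+\frac{24m}{L}.
\]
\end{lemma}

\noindent{\bf Proof.} Put $D(u):=\mu([0,e^u])-\nu([0,e^u])$ for $u\in\R$. By right continuity at $x=0$, the left side equals $\|D\|_\infty$. Let $\ell(v):=e^v/(1+e^v)^2$ be the logistic density. Fubini's theorem gives
\[
\int_\R\mu([0,e^{u-v}])\,\ell(v)\,\ud v=\int\frac{\mu(\ud x)}{1+xe^{-u}}=1-h_\mu(e^{-u}),
\]
and likewise for $\nu$. Therefore
\begin{equation}\label{t1}
\|D*\ell\|_\infty=\sup_{t>0}|h_\mu(t)-h_\nu(t)| .
\end{equation}

We first replace $\ell$ by the Fej\'er kernel, the entire function
\[
K(w):=\frac1{2\pi}\int_{-L}^{L}\Big(1-\frac{|\xi|}L\Big)e^{\ii\xi w}\,\ud\xi=\frac1{2\pi L}\bigg(\int_{-L/2}^{L/2}e^{\ii\xi w}\,\ud\xi\bigg)^2 .
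\]
Let $J(u):=\frac1{2\pi}\int_{-\pi}^{\pi}K(u+\ii v)\,\ud v$. The two integrals
\[
\frac1{2\pi}\int_{-\pi}^\pi e^{-\xi v}\,\ud v=\frac{\sinh\pi\xi}{\pi\xi},\qquad
\int_\R\ell(v)e^{-\ii\xi v}\,\ud v=\Gamma(1-\ii\xi)\Gamma(1+\ii\xi)=\frac{\pi\xi}{\sinh\pi\xi}
\]
are reciprocal, so the first formula for $K$ shows that $\ell*J=K$ on $\R$. The second formula and Plancherel's theorem give
\[
\int_\R|K(u+\ii v)|\,\ud u=\frac1L\int_{-L/2}^{L/2}e^{-2\xi v}\,\ud\xi\le e^{L|v|}.
\]
Thus $\|J\|_1\le e^{\pi L}$, and
\begin{equation}\label{t2}
\|D*K\|_\infty=\|D*\ell*J\|_\infty\le e^{\pi L}\|D*\ell\|_\infty .
\end{equation}

Next we remove $K$. On $\R$ it is a probability density with $K(v)\le2/(\pi Lv^2)$, so its mass $p$ outside $[-4/L,4/L]$ is at most $1/\pi<1/3$. By (\ref{loglip}), for $v\ge0$ we have $D(u+v)\ge D(u)-mv$ and $D(u-v)\le D(u)+mv$. Hence, for every $u$ and either choice of sign,
\[
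\pm(D*K)(u\pm4/L)\ge(1-p)\left(\pm D(u)-8m/L\right)-p\|D\|_\infty .
\]
Taking the supremum over $u$ and the sign, we obtain
\begin{equation}\label{t3}
\|D*K\|_\infty\ge(1-2p)\|D\|_\infty-\frac{8m}L\ge\frac13\|D\|_\infty-\frac{8m}L .
\end{equation}
The lemma follows from (\ref{t1}), (\ref{t2}) and (\ref{t3}). \quad$\square$

\subsection{Proof of Theorem \ref{thm1}}

For $x\ge0$ the matrices $\G$ and $\vec W$ have equally many eigenvalues larger than $x$, so $M_{\G}(x)=1-y_a+y_aM_{\vec W}(x)$. For $x<0$ we have $M_{\G}(x)=0$. Thus
\[
\Delta=y_a\sup_{x\ge0}\left|\mu_{\vec W}([0,x])-\nu([0,x])\right| .
\]
By Lemma \ref{lem-limit} we may apply Lemma \ref{lem-taub} with $\mu=\mu_{\vec W}$ and $h_\nu=h$. We choose $L=(\log n)/(20\pi)$, take expectations and use Theorem \ref{thm2}:
\[
\E\,\Delta\le y_a\left(\frac{24\sqrt{1+y_b}}{n^{1/20}}+\frac{480\pi m}{\log n}\right)\le\frac{480\,y_a\left(\sqrt{1+y_b}+\pi m\right)}{\log n}.
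\]
The last step uses $n^{1/20}\ge(\log n)/20$. Theorem \ref{thm1} is proved. \quad$\square$

\medskip
\noindent{\bf Remark.} Two variants follow from (\ref{main}) by standard arguments. For matrices $\vec X,\vec Y$ of the same size with $N$ rows, one has $\|M_{\vec X\vec X^*}-M_{\vec Y\vec Y^*}\|_\infty\le\operatorname{rank}(\vec X-\vec Y)/N$ \cite[Theorem A.44]{bs}. So changing one row of $\vec A$ or of $\vec B$ changes $\Delta$ by at most $1/N_a$.

(i) By McDiarmid's inequality \cite{mcd}, a function of $k$ independent variables, each of which affects it by at most $c$, exceeds its mean by $\lambda>0$ with probability at most $\exp(-2\lambda^2/(kc^2))$. Hence
\[
\mathbb P\left(\Delta>\frac{C(y_a,y_b)+1}{\log n}\right)\le\exp\left(-\frac{2N_a^2}{(N_a+N_b)\log^2n}\right).
\]
For fixed $y_a,y_b$ this is summable in $n$, so almost surely $\Delta\le(C(y_a,y_b)+1)/\log n$ for all large $n$.

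(ii) Suppose that the rows of each matrix are to come from distinct codewords, with $N_a\le|\C^a|$ and $N_b\le|\C^b|$. Draw the rows in turn, and replace any word that is already in use by a uniformly chosen unused one. For $N$ rows from $\C$, the expected number of replacements is $\binom N2/|\C|$. The vectors with two entries 1 and all other entries 0 lie in different cosets of $\C^\bot$, so $|\C|\ge\binom n2$. The replacements therefore change $\E\,\Delta$ by $O(1/n)$, with a constant depending only on $y_a,y_b$, and (\ref{main}) holds in this model with a larger $C(y_a,y_b)$.

\end{document}
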